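# Tight Sample Complexity of Human-in-the-Loop Learning with Ranking and Selection Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** Martín-Urcelay, Lee, Bloch and Rozell bound the number of ranking or selection queries that an information-maximizing learner needs to localize a linear classifier. Their upper bound assumes a fixed information gain per query, which their noise model does not permit. We remove this assumption and determine the expected stopping time. For a sufficiently dense item pool and sets of $K$ items with $K\log^2K\le d$, it has order

$$\frac{d\log(M^2/\epsilon)}{\log K}+\frac{d}{\beta\epsilon}\quad\text{(selection)},\qquad \frac{d\log(M^2/\epsilon)}{K\log\min\{K,\,2+\kappa^2M^2\}}+\frac{d}{K\beta\epsilon}\quad\text{(ranking)}.$$

Here $d$ is the dimension, $M$ the scale of the prior, $\epsilon$ the stopping threshold, $\kappa$ the inverse noise level, and $\beta=\kappa^2(1+\kappa^2M^2)^{-1/d}$. The bounds are non-asymptotic, and their constants do not depend on these parameters. The lower bound holds for every pool and every adaptive policy. We also prove an upper bound for general finite pools, and show that random pools of polynomial size attain the noise-limited rate.

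## I. Introduction

An annotator who ranks several items, or picks the most extreme one, can convey more than the single bit in a label. Martín-Urcelay, Lee, Bloch and Rozell [1] use such queries to learn a linear classifier. Their ideal algorithm asks the most informative query in each round. It stops at the first time $T_\epsilon$ at which the posterior covariance satisfies $|\Sigma_t|^{1/d}<\epsilon$. Their main result [1, Theorem III.5] reads

$$\frac d2\,\frac{\log_2\frac{2M^2}{\pi e\epsilon}}{\log_2N}\le \mathbb E T_\epsilon\le\frac d{2L}\log_2\frac{e^4d^2M^2}{2\sqrt2(d+2)\epsilon}-1,\tag{1}$$

where $N$ is the number of possible answers and $L>0$ is an assumed lower bound on the information gained in every round.

The lower bound in (1) ignores the annotator's noise. The upper bound leaves the effects of noise and set size inside $L$. Moreover, the gain vanishes as the posterior concentrates, so no positive $L$ works in every round. This leaves the question: *how many interactions does the algorithm need, and how much does a larger query save?* Our contributions are as follows.

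- **A noise-aware lower bound for all policies.** We strengthen the lower bound in (1) from order $\log(1/\epsilon)$ to order $1/\epsilon$, with explicit dependence on dimension, noise and set size.
- **A matching upper bound with no assumed information gain.** On dense pools, the algorithm of [1] is optimal up to a constant factor at every noise level. When noise dominates, ranking $K$ items saves a factor of order $K$, while selecting among $K$ items saves at most a constant factor.
- **Guarantees for general pools.** A geometric condition on the items replaces $L$. It holds with constant parameters for random pools of polynomial size.

The closest earlier finite-sample result is that of Canal, Massimino, Davenport and Rozell [2], for paired comparisons with freely chosen hyperplanes and noise constant $k$. They prove an upper bound $O\big((d+d^2/(k^2\epsilon))\log(1/\epsilon)\big)$ and a lower bound $\Omega(d\log(1/\epsilon))$, and they suggest that the latter should also contain a noise term. Like [1], we follow their approach of tracking the entropy of a log-concave posterior. Paninski [3] and Kujala [4] describe the limiting behavior of information maximization in a fixed smooth model. Their work predicts the order $1/\epsilon$, but gives no bounds uniform in dimension, set size or noise. Saha and Gopalan [5] found a similar contrast between winner and ranking feedback when ordering finitely many items without features. Our proofs also use the mixture argument of Kakade and Ng [6] and the slicing theorem of Klartag and Lehec [7].

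Section II describes the model and algorithm. Section III states and proves the bounds, using lemmas proved in the Appendix.

## II. Model and Method

### A. Human Response Model

The items form a finite pool $\mathcal X$ in the unit ball of $\mathbb R^d$; any bounded pool can be rescaled to this form. A query presents $K$ distinct items, where $2\le K\le d$. Write $\kappa>0$ for the ratio $a/\sigma$ of [1], and $\operatorname{sig}(u)=1/(1+e^{-u})$. Given the classifier $\theta$, an item $x$ is labeled positive with probability $\operatorname{sig}(wx^T\theta)$, where $w\ne0$.

In a *selection* query, the annotator picks $x_i$ with probability proportional to $\exp(\pm\kappa x_i^T\theta)$ and labels it. The sign depends on whether the highest or the lowest item is requested. There are $N=2K$ answers.

In a *ranking* query, the annotator sorts the scores $\kappa x_i^T\theta+g_i$, where the $g_i$ are independent standard Gumbel variables, and labels all items. The update in [1] multiplies the resulting Plackett–Luce probability by $K$ logistic factors. This product does not sum to one over the $(K+1)!$ answers in which the positive items come first. We treat two natural completions.

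- *Independent labels.* Keep that likelihood and allow every label pattern, so that $N=2^KK!$.
- *Threshold labels.* Rank the items together with a neutral item $x_0=0$, and label as positive those above it. Then $N=(K+1)!$, the order is Plackett–Luce, and each label is logistic with $w=\kappa$.

Set $\rho=1$ for selection and $\rho=K$ for ranking. Logarithms are natural unless marked otherwise, and $\log_+=\max\{\log,0\}$. The letters $c,C$ denote positive constants that depend only on the ratio $|w|/\kappa$.

In all cases, the likelihood of an answer is a product of at most $2\rho$ softmax factors. Each factor has at most $K+1$ options, whose logits are linear in $\theta$ with gradients of norm at most $C\kappa$. In particular, the likelihood is log-concave.

### B. Algorithm

A *policy* chooses each query from past answers and independent randomness. Let $\mathcal F_t$ contain the first $t$ interactions and the next query. Let $p_t$ be the posterior, with mean $\mu_t$, covariance $\Sigma_t$ and entropy $h_t$. Let $G_t$ be the mutual information, under $p_t$, between $\theta$ and the next answer. Then

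$$\mathbb E[h_{t+1}\mid\mathcal F_t]=h_t-G_t.\tag{2}$$

The *greedy policy* is Algorithm 1 of [1]: it chooses the item set that maximizes $G_t$. Define

$$v_t=|\Sigma_t|^{1/d},\qquad z_t=\frac{e^{2h_t/d}}{2\pi e},\qquad T_\epsilon=\min\{t:v_t<\epsilon\}.$$

For the analysis, we let policies continue after $T_\epsilon$.

We use two known facts about a log-concave density $p$ on $\mathbb R^n$:

$$-\log\|p\|_\infty\le h(p)\le n-\log\|p\|_\infty,\tag{3}$$

$$c\,|\operatorname{Cov}p|^{1/n}\le\frac{e^{2h(p)/n}}{2\pi e}\le|\operatorname{Cov}p|^{1/n}.\tag{4}$$

Inequality (3) is [8, Proposition I.2]. The left inequality in (4), with a universal $c$, is the slicing theorem [7] in the entropic form of [8, Section V]. The right inequality is the Gaussian maximum-entropy bound.

## III. Results

### A. Theoretical Sample Complexity Bounds

Put

$$R=\log\frac{M^2}{\epsilon},\qquad \Gamma=\log(2+\kappa^2M^2),\qquad\beta=\frac{\kappa^2}{(1+\kappa^2M^2)^{1/d}}.$$

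Let $\Lambda=\log K$ for selection and $\Lambda=\min\{\log K,\Gamma\}$ for ranking. The stopping time will have the order of

$$\Psi=\frac d\rho\left(\frac R\Lambda+\frac1{\beta\epsilon}\right).$$

**Assumption III.1.** The prior is uniform on $[-M,M]^d$. Given $\theta$ and the query, each answer is independent of the past. The threshold satisfies $R\ge R_0$ for a sufficiently large constant $R_0\ge2$.

The first two conditions are those of [1]. The third asks for a constant-factor reduction of the prior uncertainty. This assumption is in force throughout. It makes every posterior log-concave, so $cv_t\le z_t\le v_t$.

**Assumption III.2.** We have $\rho\log^2K\le d$. Every point of the unit ball is within distance
$$\delta=\frac{c_1\min\{1,\beta\epsilon\}}{d^5(1+\kappa M)}$$
of an item, for a sufficiently small constant $c_1$.

The first condition is automatic for selection. The second is a finite version of the freedom to synthesize queries used in [2]. Section III-B treats pools that do not satisfy it.

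**Theorem III.3.** *The following hold for selection queries and for both ranking models.*

*(a) For every pool and every policy, $\mathbb ET_\epsilon\ge c\Psi$.*

*(b) Under Assumption III.2, the greedy policy satisfies $\mathbb ET_\epsilon\le C\Psi$.*

*Proof.* Write $T=T_\epsilon$.

**Lower bound.** We may assume $\mathbb ET<\infty$. Since $z_0=2M^2/(\pi e)$ and $z_T<\epsilon$, we have $\log(z_0/z_T)\ge R-2$. Lemma A.1 and Jensen's inequality give

$$\frac d2(R-C)\le\min\left\{\mathbb ET\cdot\log N,\ \ CK\Gamma\,\mathbb ET,\ \ \frac d2\log\Big(1+\frac{\rho\beta M^2\,\mathbb ET}d\Big)\right\}.$$

Since $\log N\le C\rho\log K$ and $R\ge R_0$, the first two terms give $\mathbb ET\ge cdR/(\rho\Lambda)$. The third gives $\mathbb ET\ge cd/(\rho\beta\epsilon)$. This proves (a).

**Upper bound.** Let $b=\lfloor\log_2K\rfloor$ for selection and $b=\lfloor K/2\rfloor$ for ranking. At time $t$, set $W=I+\kappa^2\mu_t\mu_t^T$. The ellipsoid $x^TWx\le1$ consists of points of the unit ball that lie near the current decision boundary. Let $s_1^2\ge\dots\ge s_d^2$ be the eigenvalues of $\kappa^2W^{-1}\Sigma_t$.

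Let $G_t^*$ be the largest gain over all $K$-tuples in the unit ball, with repetitions allowed. Lemma A.3 gives

$$G_t^*\ge c\min\{m,\rho s_m^2\}\qquad(1\le m\le b),\tag{5}$$

$$G_t^*\ge K\log\big(c\min\{s_K,\sqrt K\}\big)\qquad\text{(ranking)}.\tag{6}$$

Put $R'=\log\frac{\kappa^2M^2}{\beta\epsilon}$, so that $R\le R'\le R+\Gamma/d$. For $t<T$, Lemma A.4 gives

$$s_m^2\ge c\beta v_t\,e^{-2(m-1)R'/d}\qquad(1\le m\le d/2).\tag{7}$$

Each lower bound on $G_t^*$ in the three cases below is at least $c\min\{1,\beta\epsilon\}$. By Lemma A.5, it therefore holds for $G_t$ with half the constant, once $c_1$ is small enough.

Lemma A.2 converts gains into stopping times. Suppose that $G_t\ge1/\psi(v_t)$ for $t<T$, where $\psi$ is nonincreasing and $\psi(\epsilon)\le C(1+1/(\rho\beta\epsilon))$. Note that $\log N\le Cd$. In the minimum of Lemma A.2, use the first term if $\rho\beta\epsilon\ge1$ and the second otherwise. For every stopping time $\tau$ of finite mean, this gives

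$$\mathbb ET\le2\mathbb E\tau+d\,\mathbb E\int_\epsilon^{\max\{\epsilon,z_\tau\}}\psi(v)\frac{dv}v+Cd\,\psi(\epsilon).\tag{8}$$

*Case 1: $K<8$.* Taking $m=1$ in (5) and (7) allows $\psi(v)=C(1+1/(\rho\beta v))$. Then (8) with $\tau=0$ gives $\mathbb ET\le C\Psi$.

From now on $K\ge8$. Hence $d\ge8$, and $d\ge4K$ for ranking.

*Case 2: $\Gamma\ge dR$ for selection, or $\Gamma\ge8R$ for ranking.* Here $R'\le\Gamma/4$. By (7), for $m\le d/2$,

$$s_m^2\ge c\beta\epsilon e^{-R'}=c\kappa^2M^2e^{-2R'}\ge ce^{\Gamma/2}.$$

For selection, $e^{\Gamma/2}\ge b$, so (5) gives $G_t^*\ge cb$. For ranking, (5) and (6) give $G_t^*\ge\max\{cK,\ K(\Lambda/4-C)\}$. In both cases $G_t\ge c\rho\Lambda$, and (8) with $\tau=0$ gives $\mathbb ET\le CdR/(\rho\Lambda)$.

*Case 3: the remaining parameters.* Here $R'\le2R$. Define

$$y=\log\frac{\rho\beta v}b,\qquad m(v)=\min\left\{b,\ \Big\lceil\frac{d(1+\max\{y,0\})}{2R'}\Big\rceil\right\}.$$

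By (7), $\rho s_{m(v_t)}^2\ge c\min\{b,\rho\beta v_t\}$. By (5), we may therefore take $\psi(v)=C/\min\{m(v),\rho\beta v\}$. This function satisfies

$$\psi(v)\le C\left(\frac1b+\frac1{\rho\beta v}+\frac{\mathbf 1\{m(v)<b,\ y>-\log b\}}{m(v)}\right).$$

We integrate the last fraction against $dv/v=dy$. It is always at most $2R'/d$. For $y>0$, the function $m$ takes each value $j<b$ on an interval of length at most $2R'/d$. The integral is thus at most $C(R/d)\log(2b)$. Since $\rho\log^2K\le d$, we have $R\log(2b)\le C\Psi$. Hence (8) becomes

$$\mathbb ET\le2\mathbb E\tau+\frac{Cd}b\Big(1+\mathbb E\log_+\frac{z_\tau}\epsilon\Big)+C\Psi.\tag{9}$$

For selection, $b\ge c\Lambda$, and the choice $\tau=0$ finishes the proof.

For ranking, we must gain a further factor $\Lambda$. Lemma A.6 provides a stopping time with

$$\mathbb E\tau\le\frac{Cd\Gamma}{K\Lambda},\qquad\mathbb E\log(\kappa^2z_\tau)\le C+\frac{2K\Gamma}d.\tag{10}$$

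Apply (11) of Lemma A.1 with $v=\kappa^{-2}$, and use $\beta\le\kappa^2$ and $\epsilon\le M^2$. This gives

$$\begin{aligned}\mathbb E\log_+\frac{z_\tau}\epsilon&\le\mathbb E\log(\kappa^2z_\tau)+\mathbb E\log_+\frac1{\kappa^2z_\tau}+\log_+\frac1{\kappa^2\epsilon}\\&\le C+\frac{2K\Gamma}d+\frac{K\,\mathbb E\tau}d+\frac2{\beta\epsilon}.\end{aligned}$$

Substituting into (9) yields $\mathbb ET\le C(d/K+\Gamma+\mathbb E\tau+\Psi)$. Since $\Lambda\le\Gamma$ and $K\Lambda\le d$, each of the first three terms is at most $Cd\Gamma/(K\Lambda)$. This is at most $C\Psi$ because $\Gamma<8R$. ∎

The theorem identifies two regimes. While the first term of $\Psi$ dominates, uncertainty falls exponentially, at a rate of order $\rho\Lambda/d$. Once the second term dominates, it falls like $d/(\rho\beta t)$. The difference between $\beta$ and $\kappa^2$ reflects the difficulty of learning the length of $\theta$, and it matters only when $\kappa M$ is at least exponential in $d$.

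The response times fitted in [1] are affine in $K$, so total annotation time has order $K\Psi$. This quantity is nonincreasing in $K$ for ranking, and grows at least like $K/\log K$ for selection. This agrees with the preference for long rankings and short selection lists reported in [1].

Lemma A.1 also gives $\sum_{j<t}\mathbb EG_j=O(\log t)$. The assumption $G_t\ge L$ for all $t$ [1, Assumption III.3] therefore fails for every pool, as one expects from [4, Lemma 2.3]. If it is imposed only for $t<T_\epsilon$, Lemma A.2 and part (a) force $L=O(\epsilon\log(1/\epsilon))$.

A small determinant is necessary for a small mean-square error, but it is not sufficient [1], [2]. Once $\rho\beta\epsilon\le1$, the same order of queries controls the whole covariance.

**Corollary III.4.** *Suppose that Assumption III.2 holds and $\rho\beta\epsilon\le1$. Let $T'$ be the first time that the greedy policy reaches $\Sigma_t\preceq\epsilon(I+\kappa^2\mu_t\mu_t^T)$. Then $\mathbb ET'\le C\Psi$. At time $T'$, every direction orthogonal to $\mu_{T'}$ has variance at most $\epsilon$, and the mean-square error is at most $d\epsilon(1+\kappa^2M^2)$.*

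*Proof.* For $t<T'$ we have $s_1^2>\beta\epsilon$, so $G_t\ge c\rho\beta\epsilon$ by (5) and Lemma A.5. Let $\tau_n=\max\{T_\epsilon,\min\{T',n\}\}$. By (2), (11) and $z_{T_\epsilon}<\epsilon$,

$$c\rho\beta\epsilon\,\mathbb E[\tau_n-T_\epsilon]\le\frac d2\,\mathbb E\log_+\frac\epsilon{z_{\tau_n}}\le Cd+\frac d2\log\Big(1+\frac{\rho\beta\epsilon\,\mathbb E\tau_n}d\Big).$$

Inequality (12) with a small constant $\alpha$ gives $\mathbb E\tau_n\le2\mathbb ET_\epsilon+Cd/(\rho\beta\epsilon)$. Let $n\to\infty$. The error bound follows by taking traces. ∎

### B. Bounds for General Item Pools

The next condition involves only the geometry of the items.

**Assumption III.5.** There are $B\ge0$ and $\phi\in(0,1]$ with the following property. For every $\mu\in[-M,M]^d$ and every positive definite $\Sigma$, at least $K$ items satisfy

$$\kappa|x^T\mu|\le B\qquad\text{and}\qquad\kappa^2x^T\Sigma x\ge\phi\beta|\Sigma|^{1/d}.$$

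In words, the items near any candidate boundary must point in sufficiently many directions.

**Theorem III.6.** *Under Assumption III.5, for selection or for ranking with independent labels, the greedy policy satisfies*

$$\mathbb ET_\epsilon\le Ce^{CB}\left(dR+\log N+\frac{d\log(2/\phi)}{\rho\phi\beta\epsilon}\right).$$

*With threshold labels, the same bound holds with $\phi/K$ in place of $\phi$.*

*Proof.* By Lemma A.7, we may apply Lemma A.2 with $\tau=0$ and $\psi(v)=Ce^{CB}(1+1/(\rho\phi\beta v))$. For threshold labels, replace $\phi$ by $\phi/K$ throughout. The integral term is at most $Ce^{CB}(dR+d/(\rho\phi\beta\epsilon))$. If $\rho\phi\beta\epsilon\ge1$, the first term of the minimum is at most $\log N+C(1+B)$. Otherwise, the second term is at most $Cd(B+\log(2/\phi))$. Factors $1+B$ are absorbed into $e^{CB}$. ∎

**Corollary III.7.**

*(a) If every hyperplane through the origin misses at least $K$ items, then the greedy policy has $\mathbb ET_\epsilon=\Theta(1/\epsilon)$ as $\epsilon\to0$ with the other parameters fixed.*

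*(b) Let the pool consist of at least $CKd^2(1+\kappa M)\log(2+\kappa M)$ independent uniform unit vectors. With probability at least $1-Ke^{-d^2}$, for selection and for ranking with independent labels, the greedy policy satisfies*

$$\mathbb ET_\epsilon\le C\Big(dR+\log N+\frac d{\rho\beta\epsilon}\Big).$$

*This matches Theorem III.3(a) if $K$ is bounded or if $\rho\beta\epsilon(R+\log K)\le1$.*

*Proof.* (a) Take $B=\kappa M\sqrt d$. If $u$ is a top unit eigenvector of $\Sigma$, then $x^T\Sigma x\ge(x^Tu)^2|\Sigma|^{1/d}$. The $K$-th largest value of $(x^Tu)^2$ over the pool is a positive continuous function of $u$ on the sphere. Its minimum serves as $\phi$. Now apply Theorems III.6 and III.3(a).

(b) Fix $\mu$ and $\Sigma$, and choose coordinates with $\mu$ on the first axis. Write $x=g/\|g\|$ with $g$ standard Gaussian, and let $\alpha=1/(1+\kappa M)$. Condition on $|g_1|\le\alpha$, an event of probability at least $c\alpha$.

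The coordinates remain independent and symmetric, with bounded kurtosis, and $\mathbb Eg_1^2\ge c\alpha^2$. Hence $\mathbb E(g^T\Sigma g)^2\le C(\mathbb E\,g^T\Sigma g)^2$. By the arithmetic–geometric mean inequality,

$$\kappa^2\,\mathbb E\,g^T\Sigma g\ge\kappa^2d\,(c\alpha^2|\Sigma|)^{1/d}\ge cd\beta|\Sigma|^{1/d}.$$

By the Paley–Zygmund inequality, $g^T\Sigma g$ exceeds half its mean with probability at least a constant $c_2$. For suitable constants, $cd\le\|g\|^2\le Cd$ fails with probability at most $c_2/2$. So the two inequalities of Assumption III.5, with $B=C$ and $\phi=c$, define a subset of the sphere of measure at least $c\alpha$.

These subsets are intersections of two halfspaces in the variable $xx^T$, so they form a class of VC dimension $O(d^2)$. For a class of VC dimension $D$, a sample of size $Cp^{-1}(D\log(2/p)+\log(2/\eta))$ meets every member of measure at least $p$, except with probability $\eta$ [10]. Apply this with $\eta=e^{-d^2}$ to $K$ disjoint parts of the pool, and use Theorem III.6. The last claim follows from $\log N\le Cd\log K$. ∎

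## IV. Conclusion and Future Work

We determined the expected stopping time of information-maximizing learning from rankings and selections, up to constant factors, on dense pools. We also showed that random pools of polynomial size suffice in the noise-limited regime.

Several questions remain open. We do not know whether the first term of $\Psi$ is attained, uniformly in $K$, on pools of polynomial size. Rankings with $K\log^2K>d$ fall outside the matching upper bound. Our analysis also concerns exact posteriors, and it does not cover the variational approximations of [1].

## Appendix: Auxiliary Lemmas and Proofs

The first lemma adapts the Gaussian mixture argument of [6]. An added perturbation along $\theta$ produces $\beta$ in place of $\kappa^2$.

**Lemma A.1.** *For every policy there is a random variable $\xi\ge0$ with $\mathbb E\xi\le5$ such that, for all $t$,*

$$\frac d2\log\frac{z_0}{z_t}\le\xi+\min\left\{t\log N,\ \ d+CK\Gamma t,\ \ Cd+\frac d2\log\Big(1+\frac{\rho\beta M^2t}d\Big)\right\}.$$

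*Consequently, for every $v>0$ and every random time $\tau$ of finite mean,*

$$\mathbb E\log_+\frac v{z_\tau}\le C+\log\Big(1+\frac v{M^2}+\frac{\rho\beta v\,\mathbb E\tau}d\Big).\tag{11}$$

*Proof.* Let $\mathcal L_t(\theta)$ be the likelihood of the first $t$ answers, and let $\gamma=\mathcal N(0,M^2I)$. Put $P_t=\int\mathcal L_t\,dp_0$ and $Q_t=\int\mathcal L_t\,d\gamma$. Both $N^{-t}/P_t$ and $Q_t/P_t$ are positive martingales starting at one. Define

$$\xi=\sup_t\log\frac{N^{-t}}{P_t}+\sup_t\log\frac{Q_t}{P_t}+\sup_t\mathbb E_{p_t}\log_+\frac M{\|\theta\|}.$$

By Ville's maximal inequality, each of the first two terms has mean at most $1$. Since $\mathbb E\log^2(M/|\theta_1|)=2$, Doob's $L^2$ inequality bounds the mean of the third by $2\sqrt2$.

Fix $t\ge1$. The prior is uniform, so

$$\frac d2\log\frac{z_0}{z_t}=h_0-h_t=\mathbb E_{p_t}\log\frac{\mathcal L_t(\theta)}{P_t}.$$

The first bound follows from $\mathcal L_t\le1$. For the other two, we bound $r(\theta)=\log(\mathcal L_t(\theta)/Q_t)$ on the cube. Write $f=-\log\mathcal L_t$. For any density $q$, Jensen's inequality gives

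$$r(\theta)\le\mathbb E_qf-f(\theta)+\operatorname{KL}(q\|\gamma).$$

The Hessian of a negative log-softmax factor is the covariance of its logit gradients. The Laplacian of $f$ is therefore at most $C\rho\kappa^2t$. For standard Gaussian $Z$ and any $y$, the heat equation gives

$$\mathbb Ef(y+\eta Z)-f(y)\le C\eta^2\rho\kappa^2t.$$

*Second bound.* Let $V$ be the span of the queried items, so $\dim V\le Kt$ and $f$ is constant along $V^\perp$. Take $q$ Gaussian with mean $\theta$, variance $(M^{-2}+\kappa^2)^{-1}$ on $V$, and variance $M^2$ on $V^\perp$. Then $\mathbb E_qf-f(\theta)\le C\rho t$ and $\operatorname{KL}(q\|\gamma)\le(d+Kt\Gamma)/2$.

*Third bound.* Let $\eta^{-2}=M^{-2}+\rho\kappa^2t/d$ and $s=1/(2\sqrt{\rho Kt})$. Take $q$ to be the law of $(1+U)\theta+\eta Z$, with $U$ uniform on $[-s,s]$ and independent of $Z$.

If a factor has option probabilities $\pi$ at $\lambda\theta$, its contribution to $\partial_\lambda^2f(\lambda\theta)$ is $\lambda^{-2}\operatorname{Var}_\pi(\log\pi)$. For $\lambda\ge1/2$, this is at most $4\sum_i\pi_i\log^2\pi_i\le CK$. Since $\mathbb EU=0$,

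$$\mathbb E_qf-f(\theta)\le Cs^2\rho Kt+C\eta^2\rho\kappa^2t\le Cd.$$

Splitting $q$ into its independent components along and orthogonal to $\theta$ gives $h(q)\ge d\log\eta+\log_+(s\|\theta\|/\eta)$. The second moment of $q$ is at most $CdM^2$, and $s/\eta\ge\kappa/(2d)$. Hence

$$\begin{aligned}r(\theta)&\le Cd+\frac d2\log\Big(1+\frac{\rho\kappa^2M^2t}d\Big)-\log_+(\kappa M)+\log_+\frac M{\|\theta\|}\\&\le Cd+\frac d2\log\Big(1+\frac{\rho\beta M^2t}d\Big)+\log_+\frac M{\|\theta\|}.\end{aligned}$$

Averaging over $p_t$ proves the third bound. Inequality (11) follows from it by Jensen's inequality. ∎

We will repeatedly use

$$\log(1+x)\le\alpha x+\log(1+1/\alpha)\qquad(x\ge0,\ \alpha>0),\tag{12}$$

which follows from $1+x\le(1+\alpha x)(1+1/\alpha)$. The next proof uses the classical potential that integrates the reciprocal of the drift [11]. The additional work is to control the overshoot at the last step.

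**Lemma A.2.** *Let $\psi$ be positive and nonincreasing, and suppose that $G_t\ge1/\psi(v_t)$ for $t<T_\epsilon$. Put $\psi_0=\psi(\epsilon)$. For every stopping time $\tau$ of finite mean,*

$$\begin{aligned}\mathbb ET_\epsilon\le{}&2\mathbb E\tau+d\,\mathbb E\int_\epsilon^{\max\{\epsilon,z_\tau\}}\psi(v)\frac{dv}v\\&+C\psi_0\Big(d+\min\big\{\log(N(1+\psi_0)),\ d\log(1+\rho\beta\epsilon\psi_0)\big\}\Big).\end{aligned}$$

*Proof.* Write $T=T_\epsilon$. Since $v_0=M^2/3\ge\epsilon$, we have $T\ge1$. Let $\ell_t=-\log\mathbb P(o_t\mid\mathcal F_{t-1})$, where $o_t$ is the $t$-th answer. Bayes' rule gives $p_t\le e^{\ell_t}p_{t-1}$, so (3) gives

$$h_{t-1}-h_t\le d+\ell_t.$$

The likelihoods are bounded away from zero on the cube, so $\ell_t$ is uniformly bounded. Also, $c\epsilon\le z_t\le z_0$ for $t<T$. Thus $h_{\min\{t,T\}}$ is uniformly bounded.

Redefine $\psi(v)=\psi_0$ for $v<\epsilon$, and let

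$$F(h)=\frac d2\int_\epsilon^{e^{2h/d}/(2\pi e)}\psi(v)\frac{dv}v.$$

The function $F$ is concave, and $\psi(z_t)\ge\psi(v_t)$ is a supergradient at $h_t$. By (2), $\mathbb E[F(h_{t+1})\mid\mathcal F_t]\le F(h_t)-1$ for $t<T$. Optional stopping and bounded convergence give $\mathbb ET<\infty$ and

$$\mathbb ET\le\mathbb E\tau+\mathbb E\max\{F(h_\tau),0\}+\psi_0\,\mathbb EO,\qquad O=\frac d2\log\frac\epsilon{z_T}\ge0.\tag{13}$$

We bound $\mathbb EO$ in two ways. First, $O\le Cd+\ell_T$ and $\mathbb Ee^{\ell_T}\le\mathbb E\sum_{t\le T}e^{\ell_t}=N\,\mathbb ET$. Hence

$$\mathbb EO\le Cd+\log N+\log(1+\mathbb ET).$$

Second, (11) gives

$$\mathbb EO\le Cd+\frac d2\log(1+\rho\beta\epsilon\,\mathbb ET/d).$$

Apply (12) with $\alpha=1/(2\psi_0)$ to the first bound, or with $\alpha=1/(\rho\beta\epsilon\psi_0)$ to the second. Either choice leaves a term $\mathbb ET/2$ on the right of (13). Subtracting it proves the lemma. ∎

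The next four lemmas use the notation from the proof of Theorem III.3.

**Lemma A.3.** *Inequalities (5) and (6) hold. Moreover, for ranking, let $u=(\kappa x_i^T\theta)_{i\le K}$ for linearly independent $x_1,\dots,x_K$ in the unit ball. Then, under $p_t$,*

$$G_t^*\ge h(u)-K\log\big(C(1+\mathbb E\|u\|/K)\big).\tag{14}$$

*Proof.* Choose vectors $a_i$ with $a_i^TWa_j=\mathbf 1\{i=j\}$ and $\kappa^2a_i^T\Sigma_ta_j=s_i^2\mathbf 1\{i=j\}$. Any combination of the $a_i$ whose coefficient vector has norm at most one lies in the unit ball. Also, $\kappa|a_i^T\mu_t|\le1$. The vector $\zeta=(\kappa a_i^T(\theta-\mu_t)/s_i)_{i\le m}$ is centered and log-concave, with identity covariance.

*Step 1: noisy bits.* Let $0<\eta\le1$ and $|\gamma_i|\le1$. Suppose that $Y$ contains $r$ bits for each $i\le m$, all independent given $\zeta$, with success probabilities $f_i(\zeta_i)=\operatorname{sig}(2\eta\zeta_i+2\gamma_i)$. We claim that

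$$I(\zeta;Y)\ge cm\min\{1,r\eta^2\}.\tag{15}$$

Take $n$ conditionally independent copies $Y^n$ of $Y$, and fix a small $\alpha>0$. On $J=[-1/\alpha,1/\alpha]$ we have $f_i'\ge c_\alpha\eta$. Let $\hat\zeta_i\in J$ make $f_i(\hat\zeta_i)$ closest to the empirical frequency of the $nr$ bits for coordinate $i$. Clipping $\zeta_i$ to $J$ changes it by at most $\alpha$ in mean, so

$$\mathbb E|\hat\zeta_i-\zeta_i|\le\alpha+\frac1{c_\alpha\eta\sqrt{nr}}\le2\alpha\qquad\text{for }n=\Big\lceil\frac{C_\alpha}{r\eta^2}\Big\rceil.$$

The bound $h(X)\le\log(2e\,\mathbb E|X|)$ for real $X$ now gives $h(\zeta\mid Y^n)\le m\log(4e\alpha)$. By (4), $h(\zeta)\ge-Cm$. For a small universal $\alpha$, therefore, $I(\zeta;Y^n)\ge m$. Conditional independence gives $I(\zeta;Y^n)\le nI(\zeta;Y)$, and (15) follows.

*Step 2: (5) for ranking.* Let $\eta=\min\{1,s_m\}$ and $r=\lfloor b/m\rfloor$. For each $i\le m$, include $r$ copies of the pair $\pm(\eta/s_i)a_i$. Fill the remaining positions arbitrarily. The orders within these disjoint pairs involve disjoint Gumbel variables, so they are bits as in Step 1. Since $rm\ge K/6$, (15) gives (5).

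*Step 3: (5) for selection.* Let $\eta=\min\{1,s_m/\sqrt m\}$, and consider the points

$$x_\sigma=\sum_{i\le m}\sigma_i\frac\eta{s_i}a_i,\qquad\sigma\in\{-1,1\}^m.$$

They lie in the unit ball. The softmax law $P_\theta$ on these points is a product over the coordinates of $\sigma$. Up to a global sign, these coordinates are bits as in Step 1, with $r=1$. The channel $P_\theta$ thus carries information at least $c\min\{m,s_m^2\}$.

To fill $K$ positions, use $\lfloor K/2^m\rfloor$ main copies of each point and at most one extra copy of each. Let $A$ be the event that a main copy is chosen. Then $\mathbb P(A\mid\theta)\ge1/2$, and $\sigma$ has law $P_\theta$ given $A$ and $\theta$. The gain is therefore at least

$$\mathbb P(A)\,I(\theta;\sigma\mid A)=\min_Q\mathbb E\big[\mathbb P(A\mid\theta)\operatorname{KL}(P_\theta\|Q)\big]\ge\frac12\min_Q\mathbb E\operatorname{KL}(P_\theta\|Q).$$

The last minimum is the information carried by $P_\theta$. This proves (5).

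*Step 4: (14) and (6).* Let $\pi$ sort $u+g$, where $g$ is the Gumbel noise. Put $D_j=u_{\pi_j}-u_{\pi_{j+1}}$ for $j<K$, and $D_K=u_{\pi_K}$. For each $\pi$, the map $u\mapsto D$ preserves volume. The consecutive gaps of $u+g$ sum to its range, so $\|D\|_1\le3\|u\|+3\|g\|_1$. Therefore

$$h(u\mid\pi)=h(D\mid\pi)\le h(D)\le K\log\frac{2e\,\mathbb E\|D\|_1}K\le K\log\big(C(1+\mathbb E\|u\|/K)\big).$$

This proves (14). For (6), take $x_i=(s/s_i)a_i$ with $s=\min\{s_K,\sqrt K\}$. Then $h(u)\ge K\log(cs)$ by (4), and $\mathbb E\|u\|\le\sqrt{K(s^2+1)}\le2K$. ∎

**Lemma A.4.** *Inequality (7) holds whenever $v_t\ge\epsilon$. If $K<d$, then at every time $s_K^2\ge\kappa^2\lambda_{K+1}$, where $\lambda_{K+1}$ is the $(K+1)$-th largest eigenvalue of $\Sigma_t$.*

*Proof.* The posterior is supported on the cube, so $\sum_is_i^2\le d\kappa^2M^2$ and $|W|\le d(1+\kappa^2M^2)$. The second inequality gives $\prod_is_i^2\ge(\beta v_t/2)^d$. With $k=m-1$, the first gives $\prod_{i\le k}s_i^2\le e^d(\kappa^2M^2)^k$. Hence

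$$s_m^{2(d-k)}\ge(2e)^{-d}(\beta v_t)^{d-k}e^{-kR'},$$

and (7) follows from $d-k\ge d/2$.

The span of the top $K+1$ eigenvectors of $\Sigma_t$ meets $\mu_t^\perp$ in dimension at least $K$. On that intersection, $x^TWx=\|x\|^2$. The min–max principle gives the second claim. ∎

**Lemma A.5.** *Under Assumption III.2, the greedy policy has $G_t\ge G_t^*-Cc_1\min\{1,\beta\epsilon\}$, where $C$ does not depend on $c_1$.*

*Proof.* Every $x$ in the ball has $K$ distinct items within distance $3K\delta$. To find them, approximate $K$ points spaced $3\delta$ apart on a segment in the ball that starts at $x$. Any $K$-tuple can thus be replaced by distinct items, each moved by at most $3K\delta$. On the cube, every log-likelihood then changes by at most $\chi=CK^2\kappa M\sqrt d\,\delta\le1$.

If two laws on $N$ points have absolute log-ratio at most $\chi\le1$, their entropies differ by at most $\chi+(e^\chi-1)\log N$. Apply this to the conditional and marginal laws of the answer. The mutual information changes by at most $C\chi\log N\le Cd^5\kappa M\delta$. ∎

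The next lemma shows that greedy rankings quickly bring the entropy down to the noise scale. It compares the gains in consecutive rounds with the entropies of mutually orthogonal components of $\theta$.

**Lemma A.6.** *For ranking with $K\ge8$, under Assumption III.2, the greedy policy admits a stopping time $\tau$ that satisfies (10).*

*Proof.* Let $\nu$ be the first time that $s_K^2<K$. Before $\nu$, inequalities (5) and (6) and Lemma A.5 give $G_t\ge cK\log K$. For $\nu_n=\min\{\nu,n\}$, equation (2) and Lemma A.1 give

$$cK\log K\cdot\mathbb E\nu_n\le Cd\Gamma+\frac d2\log\Big(1+\frac{K\,\mathbb E\nu_n}d\Big).$$

By (12) with a small constant $\alpha$, and monotone convergence, $\mathbb E\nu\le Cd\Gamma/(K\log K)$.

Choose $k\in\{K,\dots,2K\}$ such that $J=(d-k)/(K+1)$ is an integer, and put $\tau=\nu+J$. Since $\Lambda=\min\{\log K,\Gamma\}$, the first bound in (10) holds.

For the second bound, condition on $\mathcal F_\nu$ and write $\mathbb E'$ for the conditional expectation. Write $\theta_V$ for the projection of $\kappa\theta$ on a subspace $V$, and $h_t(\cdot)$ for entropy under $p_t$.

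Let $V_0$ be the span of the top $k$ eigenvectors of $\Sigma_\nu$. For $0\le j<J$ and $t=\nu+j$, choose a $(K+1)$-dimensional subspace $U_j\perp V_j$ such that $V_{j+1}=V_j\oplus U_j$ contains the items of query $t+1$. This choice is $\mathcal F_t$-measurable, and $V_J=\mathbb R^d$.

*Entropy decomposition.* Let $H_j=h_t(\theta_{V_j^\perp}\mid\theta_{V_j})$, with $H_J=0$. Answer $t+1$ depends on $\theta$ only through $\theta_{V_{j+1}}$. It therefore leaves the conditional law of the remaining coordinates unchanged, and

$$\mathbb E[H_{j+1}\mid\mathcal F_t]=h_t(\theta_{V_{j+1}^\perp}\mid\theta_{V_{j+1}})=H_j-h_t(\theta_{U_j}\mid\theta_{V_j})\ge H_j-h_t(\theta_{U_j}).$$

Summing over $j$ gives

$$h_\nu(\kappa\theta)\le h_\nu(\theta_{V_0})+\sum_{j<J}\mathbb E'h_{\nu+j}(\theta_{U_j}).\tag{16}$$

*Total variance.* Let $q_j$ be the trace of the covariance of $\theta_{U_j}$ under $p_{\nu+j}$. It is at most the conditional second moment of the projection of $\kappa(\theta-\mu_\nu)$ on $U_j$. On every sample path, the $U_j$ decompose $V_0^\perp$ orthogonally. By Lemma A.4 and the definition of $\nu$,

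$$\sum_{j<J}\mathbb E'q_j\le d\kappa^2\lambda_{K+1}(\Sigma_\nu)\le dK.\tag{17}$$

*Gain in each round.* Apply (14) to $K$ orthonormal vectors in $U_j\cap\mu_t^\perp$. Their scores $u$ are centered, so $\mathbb E\|u\|\le\sqrt{q_j}$. The remaining coordinate of $\theta_{U_j}$ has entropy at most $\frac12\log(2\pi eq_j)\le C+\sqrt{q_j}$. With Lemma A.5, this gives

$$G_t\ge h_t(\theta_{U_j})-CK-2\sqrt{q_j}\ge h_t(\theta_{U_j})-CK-q_j/K.$$

Sum over $j$, and use (2), (16) and (17):

$$\mathbb E'h_\tau(\kappa\theta)\le h_\nu(\theta_{V_0})+Cd\le\frac k2\log\frac{2\pi e\,d\kappa^2M^2}k+Cd\le K\Gamma+Cd.$$

Since $h_\tau(\kappa\theta)=\frac d2\log(2\pi e\kappa^2z_\tau)$, the second bound in (10) follows. ∎

**Lemma A.7.** *Suppose that all items of a query satisfy $\kappa|x^T\mu_t|\le B$ and $\kappa^2x^T\Sigma_tx\ge s^2$. For selection, or for ranking with independent labels, its gain is at least $ce^{-CB}\min\{1,\rho s^2\}$. With threshold labels, its gain is at least $ce^{-CB}\min\{1,s^2\}$.*

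*Proof.* We may assume $s\le1$. A log-concave real variable lies on each side of its mean with probability at least $1/e$, and its density is at most the reciprocal of its standard deviation [9, Lemmas 5.4 and 5.5]. Each score $\kappa x_i^T\theta$ therefore exceeds its mean by $s/10$ with probability at least $1/4$. The same holds below the mean.

Let $f_i(\theta)$ be the probability of a positive label for item $i$. It follows that, for every real number $f$,

$$\mathbb P\big(|f_i(\theta)-f|\ge\Delta\big)\ge\frac14,\qquad\Delta=ce^{-CB}s.\tag{18}$$

Let $\theta,\theta'$ be independent draws from $p_t$, and put $\Delta_i=|f_i(\theta)-f_i(\theta')|$. Let $P_\theta$ be the law of any part of the answer, and $\bar P$ its posterior average. Relative entropy dominates squared Hellinger distance, so the gain is at least

$$\mathbb E\big\|\sqrt{P_\theta}-\sqrt{\bar P}\big\|^2\ge\frac12\,\mathbb E\big\|\sqrt{P_\theta}-\sqrt{P_{\theta'}}\big\|^2.$$

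The square roots of the two label distributions for item $i$ are unit vectors with inner product at most $\sqrt{1-\Delta_i^2}$.

For selection, let $\pi_i(\theta)$ be the choice probabilities. The two outcomes belonging to item $i$ contribute at least $\pi_i(\theta)\Delta_i^2$ to the squared distance, whatever the value of $\pi_i(\theta')$. Averaging over $\theta'$ with (18) and summing over $i$ gives at least $\Delta^2/4$.

For ranking with independent labels, retain only the labels. The squared distance is at least $2\big(1-\exp(-\sum_i\Delta_i^2/2)\big)$. By (18), with probability at least $1/8$, at least $K/8$ indices have $\Delta_i\ge\Delta$. The gain is therefore at least $c\min\{1,K\Delta^2\}$.

For threshold labels, retain a single label and apply the same argument. ∎
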